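\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath}
\title{Rigidity of Divisibility for Free Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent {\bf Proof }}{\ \ \ $\square$\par\medskip}
\begin{document}
\maketitle
\begin{abstract}
We show that a bijection of the set of probability measures on $\R$ which preserves, in both directions, the relation ``is a free convolution factor of'' is, up to translations, the conjugation of reciprocal Cauchy transforms by an affine map. We also prove that every probability measure on $\R$ is a factor of a freely infinitely divisible one.
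\end{abstract}

Let $\PP$ be the set of probability measures (or laws) on $\R$, and $\PP_c$ the set of compactly supported ones. A law $\mu$ is a \emph{factor} of a law $\nu$, written $\mu\preceq\nu$, if $\nu=\mu\boxplus\mu'$ for some law $\mu'$, where $\boxplus$ is the free convolution (see \cite{BV93}). For the classical convolution $*$, the theorems of Cram\'er and Raikov say that Gaussian and Poisson laws have only the obvious factors. Both have false free analogues, as shown in \cite{BV95} for the semi-circle law and in \cite{BG} for the free Poisson law. The relation $\preceq$ has been studied further since then. Khintchine's factorization theorem holds for it (see \cite{CG,W}), and there are explicit examples in which a free Poisson law is a factor of a free Poisson law with another jump size (see \cite{M,HMSU}).

The counterexamples of \cite{BV95} and \cite{BG} have nearly the same proof, and a symmetry accounts for this. For $z\in\C\setminus\R$, set $F_\mu(z)=\left(\int\frac{\D\mu(t)}{z-t}\right)^{-1}$. Given real numbers $a\neq0$ and $b$, define a law $T_{a,b}\mu$ by
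\[F_{T_{a,b}\mu}(z)=aF_\mu\Big(\frac{z-b}{a}\Big)+b.\]
These maps are known. The map $T_{a,0}$ is a dilation, and $T_{1,b}$ is Anshelevich's transformation $\mathbb{B}_{b,0}$, which for $b\ne0$ sends the semi-circle law to a centered free Poisson law (see \cite{A}). They are automorphisms for $\boxplus$ (see \cite{N,AH} for more general homomorphisms). So the failures of the two classical theorems are equivalent, and one is led to ask which other symmetries the relation $\preceq$ has.

We prove here that, apart from translations, it has none. No additivity, continuity or measurability is assumed, so that the relation $\preceq$ alone determines the free convolution up to translation. The statement resembles the Alexandrov--Zeeman theorem on the causal order \cite{Z}, and, as in the theory of order isomorphisms of cones \cite{NS}, the proof starts from extreme rays. These are the free Poisson and semi-circle semi-groups. The failure of Raikov's theorem ties them to one another, and allows us to read the distance between two jump sizes from the order. To reach laws with unbounded support, we need a counterpart of the perturbation theorems of \cite{BV95,BG} that applies to arbitrary laws. We derive it from the Beurling--Malliavin theorem, in the form given in \cite{MNH}. This counterpart also shows that every law is a factor of a freely infinitely divisible law, and that homomorphisms between $(\PP,*)$ and $(\PP,\boxplus)$ take only point masses as values.

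We first recall the analytic tools. We write $z=x+\ii y$, and $\C^+$ for the upper half plane. A positive measure $\tau$ on $\R$ is \emph{Poisson-finite} if $\int\frac{\D\tau(t)}{1+t^2}<\infty$. We then set, on $\C\setminus\R$,
\[\psi_\tau(z)=\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\D\tau(t),\qquad P_\tau(z)=\int\frac{\D\tau(t)}{|z-t|^2}.\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\Im\psi_\tau(z)=yP_\tau(z),\qquad|\psi_\tau(z)-\psi_\tau(w)|\leq|z-w|\sqrt{P_\tau(z)P_\tau(w)}.
\end{equation}
On $\C^+$, $P_\tau$ is non-increasing in $y$, and it tends to $0$ when $z\to\infty$ with $y\geq|x|$. The functions $F_\mu$ are exactly the functions $z+c+\psi_\tau(z)$ with $c\in\R$. They are also the analytic self-maps $F$ of $\C^+$ for which the nontangential limit of $F(z)/z$ at infinity, which always exists, is $1$.

Let $\Gamma_\beta=\{z\,;\,y>\max(2|x|,\beta)\}$. The following facts are standard (see \cite{BV93}). For $\beta$ large, $F_\mu$ is one-to-one on $\Gamma_\beta$ and has there a right inverse $z+\phi_\mu(z)$, with $\phi_\mu(z)=o(z)$. The germ at infinity of $\phi_\mu$, called the Voiculescu transform, determines $\mu$, and $\phi_{\mu\boxplus\nu}=\phi_\mu+\phi_\nu$. (The $R$-transform is $\phi_\mu(1/z)$.) If $\mu_k\to\mu$ weakly, then $\phi_{\mu_k}\to\phi_\mu$ locally uniformly on some $\Gamma_\beta$. The law $\mu$ is freely infinitely divisible if and only if $\phi_\mu$ extends analytically to $\C^+$ with $\Im\phi_\mu\leq0$. In that case $\phi_\mu=c-\psi_\tau$ for a unique $c\in\R$ and a unique Poisson-finite $\tau$, and every such pair occurs. Finally, $\mu\in\PP_c$ if and only if $\phi_\mu$ extends to a function that is analytic at infinity and \emph{symmetric}, i.e.\ commutes with complex conjugation.

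These facts give a criterion for a function $f$, analytic on some $\Gamma_\beta$ and such that $f(\ii y)=o(y)$. It is a Voiculescu transform as soon as
\begin{equation}\label{crit}
F(\ii y+f(\ii y))=\ii y\ \textrm{ for large $y$, for some analytic $F:\C^+\to\C^+$.}
\end{equation}
Indeed, $F$ is then some $F_\nu$, and injectivity gives $f=\phi_\nu$.

The factors of a law $\rho$ are controlled as follows (compare \cite{CG,W}). Let $\Gamma\subset\C^+$ be a domain, containing some $\Gamma_\beta$, on which $z+\phi_\rho(z)$ is analytic with values in $\C^+$. If $\nu\preceq\rho$, then $F_\rho=F_\nu\circ\omega$ for an analytic self-map $\omega$ of $\C^+$ with $\omega(z)\sim z$ nontangentially (see \cite{B}, or \cite[Theorem 2.1]{CG}). Hence $\omega(z+\phi_\rho(z))-z$ continues $\phi_\nu$ to $\Gamma$. Since $\Im F_\nu(z)\geq\Im z$, and since the same applies to the complementary factor,
\begin{equation}\label{fac}
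F_\nu(z+\phi_\nu(z))=z\quad\textrm{and}\quad\Im\phi_\rho\leq\Im\phi_\nu\leq0\qquad\textrm{on }\Gamma.
\end{equation}
If $\rho\in\PP_c$, one can take $\Gamma=\{z\in\C^+;|z|>R\}$ with $R$ large. Then $\phi_\nu$ extends by reflection to $\{|z|>R\}$ with bounded imaginary part, so it is analytic at infinity. Thus factors of compactly supported laws are compactly supported.

With $\phi_\mu$ extended by symmetry, we have $\phi_{T_{a,b}\mu}(z)=a\phi_\mu(\frac{z-b}a)$. So the $T_{a,b}$ form a group of automorphisms of $(\PP,\boxplus)$ and of $(\PP_c,\boxplus)$. For $v\geq0$ and $x\in\R$, define the law $\pi_{v,x}$ by
\[\phi_{\pi_{v,x}}(z)=\frac v{z-x},\qquad\textrm{so that}\qquad T_{a,b}\pi_{v,x}=\pi_{a^2v,\,ax+b}.\]
It is centered, with variance $v$. It is a semi-circle law if $x=0$, and otherwise a translate of the free Poisson law with jump size $x$ and rate $v/x^2$. The perturbation theorem of \cite{BV95} gives the case $s=1$, $x=0$ of the next statement, and the general case follows by applying $T_{s,x}$.
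\begin{itemize}
\item[(P)] There is $\varepsilon_0>0$ such that, for all $s>0$ and $x\in\R$, if $f$ is analytic, symmetric and bounded by $\varepsilon_0s$ on $\{|z-x|>s/2\}$, then $\frac{s^2}{z-x}+f(z)$ is the Voiculescu transform of a compactly supported law.
\end{itemize}
We will use two consequences.
\begin{itemize}
\item[(P1)] If $\mu\in\PP_c$, then $\mu\preceq\pi_{v,0}$ for all large $v$.
\item[(P2)] If $0<u'<u$ and $x,x'\in\R$, then $\pi_{vu',x'}\preceq\pi_{vu,x}$ for all large $v$.
\end{itemize}
For (P1), take $f=-\phi_\mu$. For (P2), take $s^2=v(u-u')$ and $f(z)=\frac{vu'(x-x')}{(z-x)(z-x')}$, whose supremum on $\{|z-x|>s/2\}$ stays bounded as $v\to\infty$.

\begin{theorem}\label{main}
Let $T$ be a bijection of $\PP$ onto itself such that, for all $\mu,\nu$,
\[\mu\preceq\nu\iff T\mu\preceq T\nu.\]
Then there are unique real numbers $a\neq0$ and $b$ such that, for every $\mu$, $T\mu$ is a translate of $T_{a,b}\mu$. The same holds with $\PP_c$ in place of $\PP$.
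\end{theorem}

Nothing can be said about the translations, since $\preceq$ does not see them. The theorem applies in particular to all automorphisms of the semi-groups $(\PP,\boxplus)$ and $(\PP_c,\boxplus)$.

To state the perturbation theorem, call a function $g:\R\to[2,\infty)$ \emph{admissible} if it is $1$-Lipschitz and $\int\frac{g(x)}{1+x^2}\D x<\infty$. The closed set $\Omega_g=\{z\,;\,y\geq g(x)\}$ then contains $\Gamma_{2g(0)}$. Let $\mathcal A_g$ be the real vector space of functions $f$, analytic in a neighborhood of $\Omega_g$, such that $f(\ii y)=o(y)$ and
\[\|f\|_g=\sup_{z\in\Omega_g}\max\Big(|f'(z)|,\frac{|\Im f(z)|}{\Im z}\Big)<\infty.\]
This is a norm modulo real constants.

\begin{theorem}\label{pert}
(i) For every admissible $g$, there is a freely infinitely divisible law $\rho$ such that $\phi_\rho+f$ is a Voiculescu transform for all $f\in\mathcal A_g$ with $\|f\|_g\leq1/4$.
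\\
(ii) Let $(\mu_k)$ be a sequence of laws converging weakly to a law $\mu$. There are an admissible $g$ and a subsequence along which $\phi_\mu$ and the $\phi_{\mu_k}$ extend to elements of $\mathcal A_g$ of norm at most $1/4$, and $\|\phi_{\mu_k}-\phi_\mu\|_g\to0$.
\end{theorem}

We draw two corollaries before turning to the proofs. For compactly supported laws, the first one is contained in (P1). Its classical analogue is false for $\frac12(\delta_0+\delta_1)$, whose Fourier transform has zeros.

\begin{corollary}
Every law on $\R$ is a factor of a freely infinitely divisible law.
\end{corollary}

\begin{proof}
Apply (ii) to the constant sequence $\mu$, then (i) to $f=-\phi_\mu$.
\end{proof}

It is noted in \cite{BG} that the isomorphism of \cite{BP99} between classical and free infinitely divisible laws does not extend to an isomorphism on $\PP$ (see \cite{HMSU} for a partial extension). The second corollary excludes homomorphisms as well.

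\begin{corollary}
Every homomorphism $\Lambda$ from $(\PP,\boxplus)$ to $(\PP,*)$, or from $(\PP,*)$ to $(\PP,\boxplus)$, continuous or not, takes only point masses as values.
\end{corollary}

\begin{proof}
In the first case, $L_t(\mu)=-\log|\widehat{\Lambda\mu}(t)|\in[0,\infty]$ is additive in $\mu$, hence non-decreasing for $\preceq$. For fixed $\mu$ it is finite for small $t$. If it vanishes for small $t$, then $\Lambda\mu$ is a point mass and it vanishes for all $t$. By (P2) with $v$ an integer, $L_t(\pi_{1,0})\leq2L_t(\pi_{1,n})$ for all $n$. Let $\rho_0$ be the law with transform $-\psi_\tau$, where $\tau=\sum_{n\geq1}\delta_n$. It has $\pi_{1,1}\boxplus\cdots\boxplus\pi_{1,N}$ as a factor, so $NL_t(\pi_{1,0})\leq2L_t(\rho_0)$ for all $N$. Thus $\Lambda\pi_{1,0}$ is a point mass, and by (P1), $L_t$ vanishes on $\PP_c$. Now let $\mu\in\PP$, and apply Theorem \ref{pert} to a sequence $\mu_k\in\PP_c$ tending to $\mu$. We get a law $\rho$ such that, for each $N$, $\mu^{\boxplus N}\preceq\mu_k^{\boxplus N}\boxplus\rho$ for some $k$. Hence $NL_t(\mu)\leq L_t(\rho)$ for all $N$, and $\Lambda\mu$ is a point mass.

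In the second case, we use Wiener's localization argument. Fix $\mu\in\PP$ and a real $V\in L^1(\R)$ with $\widehat V=1$ near $0$. Set $V_\varepsilon(x)=\varepsilon V(\varepsilon x)$ and $m_\varepsilon=\mu*V_\varepsilon-V_\varepsilon$. Then $\widehat m_\varepsilon=\widehat\mu-1$ near $0$, and
\[\|m_\varepsilon\|_1\leq\int\|V(\cdot-\varepsilon t)-V\|_1\,\D\mu(t)\longrightarrow0\qquad(\varepsilon\to0).\]
For each $N\geq1$, the series $\sum_{j\geq1}(-1)^{j-1}m_\varepsilon^{*j}/j$ with $\varepsilon$ small thus gives a real function $l_N$ with $\|l_N\|_1\leq2^{-N}$, $\widehat l_N(0)=0$, and $\exp\widehat l_N=\widehat\mu$ on a neighborhood of $0$. Let $\rho$ and $\nu_N$ be the compound Poisson laws with L\'evy densities $l=\sum_jj|l_j|$ and $l-Nl_N$. Let $\eta_N$ be a Fej\'er law whose Fourier transform is supported in that neighborhood. Then $\mu^{*N}*\nu_N*\eta_N=\rho*\eta_N$. Since $\boxplus$ is cancellative, $(\Lambda\mu)^{\boxplus N}\preceq\Lambda\rho$ for all $N$. By (\ref{fac}), $\Im\phi_{\Lambda\mu}=0$, so $\Lambda\mu$ is a point mass.
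\end{proof}

Three lemmas prepare the proof of Theorem \ref{main}. The first is a form of the continuity theorem of \cite{BV93}.

\begin{lemma}\label{closed}
Let $f$ and $f_n$ ($n\geq1$) be analytic on $\Gamma_\beta$. Suppose that the $f_n$ are Voiculescu transforms, that $f_n(\ii y)\to f(\ii y)$ for all $y>\beta$, and that $\sup_n|f_n(\ii y)|=o(y)$. Then $f$ is a Voiculescu transform.
\end{lemma}

\begin{proof}
Write $f_n=\phi_{\nu_n}$, and choose $y_1>\beta$ such that $|f_n(\ii y)|\leq y/2$ for all $n$ and $y\geq y_1$. By analytic continuation, $F_{\nu_n}(\ii y+f_n(\ii y))=\ii y$ for $y\geq y_1$. By Montel's theorem, a subsequence of $(F_{\nu_n})$ converges to a function satisfying (\ref{crit}).
\end{proof}

Until the end of the proof of Theorem \ref{main}, we consider germs modulo real constants, and we identify a law, up to translation, with the germ of its Voiculescu transform. So $\boxplus$ becomes $+$, and differences make sense. Let $S$, $S_c$ and $I$ be the sets of germs of all laws, of compactly supported laws, and of freely infinitely divisible laws. Then $\mu\preceq\nu$ means $\nu-\mu\in S$. By (\ref{fac}), the only factor of $0$ is $0$, so $\preceq$ is a partial order on $S$. We denote its intervals by $[\mu,\nu]$. The next lemma recognizes $I$ from this order. It adapts the free version of Khintchine's theorem on infinitesimal arrays (see \cite{BP00,CG,W}).

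\begin{lemma}\label{chain}
An element $\rho$ of $S$ belongs to $I$ if and only if $[0,\rho]$ has a maximal chain in which any two distinct elements have a third one strictly between them.
\end{lemma}

\begin{proof}
We can suppose $\rho\neq0$. Take $\Gamma=\Gamma_\beta$ in (\ref{fac}), and let $z_0=2\ii\beta$. Represent each $\nu\in[0,\rho]$ by the translate for which $\Re\phi_\nu(z_0)=0$, and write $\phi_\nu(z_0)=-\ii\ell(\nu)$. The function $\ell$ is additive, and by the maximum principle $\ell(\nu)>0$ for $\nu\neq0$. So $\ell$ is strictly increasing on $[0,\rho]$.

If $\rho\in I$, the chain $\{t\rho\,;\,0\leq t\leq1\}$ is suitable. It is maximal because an element comparable with all its members equals the one that has the same value of $\ell$.

Conversely, let $\mathcal C$ be a chain as in the statement. It contains $0$ and $\rho$. By (\ref{fac}) and the gradient estimate for harmonic functions, the $\phi_\nu$, $\nu\in[0,\rho]$, are locally uniformly bounded on $\Gamma$. The same estimate on the disk of center $\ii y$ and radius $y/4$ shows that $\phi_\nu'(\ii y)\to0$ uniformly in $\nu$. Hence $\sup_\nu|\phi_\nu(\ii y)|=o(y)$. By Lemma \ref{closed}, every sequence in $[0,\rho]$ has a subsequence converging on $\Gamma$ to an element of $S$.

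Let us show that $\ell(\mathcal C)$ is closed. Suppose that $\nu_n\in\mathcal C$ and $\ell(\nu_n)\to\alpha\notin\ell(\mathcal C)$. We can assume that $\nu_n$ converges to some $\nu$. For each $\lambda\in\mathcal C$, either $\nu_n-\lambda\in[0,\rho]$ for all large $n$, or $\lambda-\nu_n\in[0,\rho]$ for all large $n$, according to the sign of $\alpha-\ell(\lambda)$. In the limit, $\nu$ lies in $[0,\rho]$ and is comparable with every $\lambda\in\mathcal C$. So $\nu\in\mathcal C$, although $\ell(\nu)=\alpha$, a contradiction.

The hypothesis on $\mathcal C$ now gives $\ell(\mathcal C)=[0,\ell(\rho)]$. So for each $n$ we can write $\rho=\nu_{n,1}+\cdots+\nu_{n,n}$ in $S$, with $\ell(\nu_{n,k})=\ell_n:=\ell(\rho)/n$. For $\nu=\nu_{n,k}$, set $E_\nu(z)=F_\nu(z)-z$. The functions $E_\nu/\ell_n$ on $\C^+$ and $-\phi_\nu/\ell_n$ on $\Gamma$ have non-negative imaginary part, and they take the value $\ii$ at $z_0-\ii\ell_n$ and at $z_0$ respectively. So they are locally bounded, together with their derivatives, uniformly in $n$ and $k$. By (\ref{fac}), locally uniformly on $\Gamma$,
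\[-\phi_\nu(z)=E_\nu(z+\phi_\nu(z))=E_\nu(z)+O(n^{-2}).\]
The functions $\sum_kE_{\nu_{n,k}}$ are thus locally uniformly bounded on $\C^+$ and tend to $-\phi_\rho$ on $\Gamma$. Hence $\phi_\rho$ extends to $\C^+$ with $\Im\phi_\rho\leq0$.
\end{proof}

The third lemma replaces a continuity assumption on $T$.

\begin{lemma}\label{dense}
Let $T$ be an order automorphism of $S$ or of $S_c$. Let $E$ be a normed space of germs, and let $\rho\in S$ be such that $C=\{f\in E\,;\,\rho+f\in S\}$ is a closed neighborhood of $0$. Let $D$ be an additive subgroup of $E$, with closure $X$. Suppose that $T$ is defined on $S\cap(\rho+D)$ and fixes this set pointwise. If $\mu$ and $T\mu$ both belong to $X$, then $T\mu=\mu$.
\end{lemma}

\begin{proof}
Let $d=\mu-T\mu$, and let $U$ be the interior of $C\cap X$ in $X$. Take $f\in U\cap(D-\mu)$. Then $\lambda=\rho+f+\mu$ belongs to $S\cap(\rho+D)$, and $\mu\preceq\lambda$. Hence $T\mu\preceq T\lambda=\lambda$, which means that $f+d\in C$. Such $f$ are dense in $U$ and $C$ is closed, so $U+d\subset C\cap X$. As $U+d$ is open in $X$, $U+d\subset U$. The same argument for $T^{-1}$ and $T\mu$ gives $U-d\subset U$. Since $0\in U$, both $\rho+nd$ and $\rho-nd$ belong to $S$ for every $n$. They are factors of $2\rho$, so (\ref{fac}) gives $n|\Im d|\leq|\Im\phi_\rho|$ on a domain independent of $n$. Thus $d=0$.
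\end{proof}

We can now prove Theorem \ref{main}. Theorem \ref{pert}, which is proved independently afterwards, is used only in the last step.

\medskip
\begin{proof}
Two laws are translates of each other exactly when each is a factor of the other. So $T$ induces an order automorphism, still denoted by $T$, of $\Sigma=S$ or $\Sigma=S_c$. It fixes the least element $0$. Recall that $S_c$ contains all factors of its elements.

\medskip\noindent
(a) \emph{$T$ permutes the $\pi_{v,x}$.} The interval $[\mu,\nu]$ is isomorphic to $[0,\nu-\mu]$. By Lemma \ref{chain}, $\nu-\mu\in I$ if and only if $T\nu-T\mu\in I$. Through $\tau\mapsto-\psi_\tau$, $T$ therefore induces an automorphism of the set of Poisson-finite measures (with compact support if $\Sigma=S_c$), for the usual order of measures. The non-zero measures whose minorants form a chain are the $v\delta_x$, which correspond to the $\pi_{v,x}$. Two of them are comparable exactly when they have the same $x$. Moreover, $T$ preserves suprema of measures. So there are a bijection $h$ of $\R$ and increasing bijections $\theta_x$ of $[0,\infty)$ such that, for distinct $x_1,\ldots,x_n$,
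\begin{equation}\label{sum}
T\Big(\sum_j\pi_{v_j,x_j}\Big)=\sum_j\pi_{\theta_{x_j}(v_j),\,h(x_j)}.
\end{equation}

\noindent
(b) \emph{The $\theta_x$ are linear.} Let $\kappa=\inf\{u>0\,;\,\pi_{1,1}\preceq\pi_{u,0}\}$. It is finite by (P1), and at least $1$ because variances add. Let $x'\neq x$, $r=(x'-x)^2$ and $s\geq0$. The relation $\pi_{r,x'}\preceq\pi_{u,x}$ is equivalent to $\pi_{s,x}+\pi_{r,x'}\preceq\pi_{s+u,x}$, hence, by (\ref{sum}), to
\[\pi_{\theta_{x'}(r),\,h(x')}\preceq\pi_{\theta_x(s+u)-\theta_x(s),\,h(x)}.\]
Using $T_{x'-x,x}$, we see that the infimum of the $u$ for which it holds is $\kappa r$. As $u\mapsto\theta_x(s+u)-\theta_x(s)$ is an increasing bijection of $(0,\infty)$,
\[\theta_x(s+\kappa r)-\theta_x(s)=\inf\{u'>0\,;\,\pi_{\theta_{x'}(r),\,h(x')}\preceq\pi_{u',\,h(x)}\}.\]
The right-hand side does not depend on $s$, and $\kappa r$ takes all positive values as $x'$ varies. So $\theta_x$ is additive, and $\theta_x(v)=w(x)v$ with $w(x)>0$.

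\medskip\noindent
(c) \emph{$h$ is affine.} Applying $T$ to (P2) and comparing variances, we get $w(x')u'\leq w(x)u$ whenever $0<u'<u$. So $w$ is constant. Let
\[\kappa'=\inf\{v>0\,;\,\pi_{v,1}\preceq\pi_{2v,0}\},\]
which is finite by (P2). A law with transform $\frac{2v}z-\frac v{z-1}$ has free cumulants $0,v,-v,-v,\ldots$, hence fourth moment $2v^2-v$. So $\kappa'\geq1/2$. For $x\neq x'$, the map $T_{x'-x,x}$ gives
\[\inf\{v>0\,;\,\pi_{v,x'}\preceq\pi_{2v,x}\}=\kappa'(x-x')^2.\]
Applying $T$, we obtain $(h(x)-h(x'))^2=w\,(x-x')^2$. Thus $h(x)=ax+b$ with $a^2=w$. We have proved that every order automorphism $T$ of $\Sigma$ agrees with a unique $T_{a,b}$ on the semi-group $M_1$ of finite sums of the $\pi_{v,x}$. Denote this $T_{a,b}$ by $A(T)$. It acts additively on the group $S-S$.

\medskip\noindent
(d) \emph{Change of origin.} For $\mu\in\Sigma$, $T$ maps $\mu+\Sigma$ onto $T\mu+\Sigma$. So $T_\mu:\nu\mapsto T(\mu+\nu)-T\mu$ is an order automorphism of $\Sigma$. Set $A_\mu=A(T_\mu)$.

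Let $M$ be a semi-group, with $M_1\subset M\subset\Sigma$, on which every order automorphism $T'$ of $\Sigma$ agrees with $A(T')$. For $\nu\in M$, we have $T(\mu+\nu)=T\mu+A_\mu\nu$. We also have $A_{\mu+\nu}=A_\mu$, because
\[T_{\mu+\nu}(p)=T_\mu(\nu+p)-T_\mu(\nu)=A_\mu p\qquad(p\in M_1).\]
If $\mu+\nu=\rho+\nu'$ with $\mu,\rho\in\Sigma$ and $\nu,\nu'\in M$, it follows that $A_\mu=A_\rho$ and $T\mu+A_\rho\nu=T\rho+A_\rho\nu'$. In other words,
\begin{equation}\label{orig}
T(\rho+f)=T\rho+A_\rho f\quad\textrm{if $f\in M-M$ and $\rho,\,\rho+f\in\Sigma$.}
\end{equation}

\noindent
(e) \emph{Every order automorphism $T$ agrees with $A(T)$ on $S_c$.} Replacing $T$ by $A(T)^{-1}T$, we suppose from now on that $A(T)$ is the identity. By (\ref{orig}) with $M=M_1$ and $\rho=0$, $T$ fixes $S\cap(M_1-M_1)$ pointwise. Let $\mu\in S_c$. By (P1), $\mu$ is a factor of some $\pi_{v,0}$. So is $T\mu$, hence $T\mu\in S_c$. Choose $R$ such that $\phi_\mu$ and $\phi_{T\mu}$ are analytic on $\{|z|>R/2\}$.

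Let $E$ be the space of bounded symmetric analytic functions on $\{|z|>R\}$ vanishing at infinity, with the uniform norm, and let $\rho=\pi_{4R^2,0}$. The set $C$ of Lemma \ref{dense} is a neighborhood of $0$ by (P), and it is closed by Lemma \ref{closed}. Let $D$ be the real linear span of the functions $\frac1{z-x}$, $|x|\leq R/2$, so that $\rho+D\subset M_1-M_1$. By partial fractions, $D$ contains $\prod_{j=1}^n(z-x_j)^{-1}$ for distinct small $x_j$. Its closure therefore contains all $z^{-n}$, $n\geq1$, and hence $\mu$ and $T\mu$. Lemma \ref{dense} gives $T\mu=\mu$. This settles the case $\Sigma=S_c$.

\medskip\noindent
(f) \emph{Arbitrary laws.} Let $\Sigma=S$. A Poisson-finite measure is the supremum of its restrictions to compact intervals, so by (a) and (e), $T$ fixes $I$ pointwise. For $\rho\in I$, we thus have $T\rho=\rho$, and $A_\rho$ is the identity. By (e), we can take $M=S_c$ in (\ref{orig}). So $T$ fixes $S\cap(\rho+S_c-S_c)$ pointwise for every $\rho\in I$.

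Let $\mu\in S$. Apply Theorem \ref{pert} (ii) to sequences of compactly supported laws tending to $\mu$ and to $T\mu$, and let $g$ be the maximum of the two admissible functions obtained. It is admissible. Let $E$ be $\mathcal A_g$ modulo real constants, and $D=E\cap(S_c-S_c)$. Then $\mu$ and $T\mu$ lie in the closure of $D$. Let $\rho\in I$ be given by Theorem \ref{pert} (i), so that the set $C$ of Lemma \ref{dense} is a neighborhood of $0$. If $\|f_n-f\|_g\to0$, we can choose the constants so that $\Re(f_n-f)(\ii g(0))=0$. Then $|(f_n-f)(\ii y)|\leq\|f_n-f\|_g\,y$ for $y\geq g(0)$, and hence $\sup_n|f_n(\ii y)|=o(y)$. So $C$ is closed, by Lemma \ref{closed}. Lemma \ref{dense} gives $T\mu=\mu$.
\end{proof}

For Theorem \ref{pert}, we have to continue a Voiculescu transform far beyond the cones on which it is usually considered. This is the purpose of the next two lemmas.

\begin{lemma}\label{ext}
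For every law $\mu$, there is a Poisson-finite measure $\tau$ such that $\phi_\mu$ extends analytically to $\{z\in\C^+;P_\tau(z)<1\}$ and satisfies there
\[|\phi_\mu'(z)|\leq P_\tau(z),\qquad|\Im\phi_\mu(z)|\leq yP_\tau(z).\]
Moreover, if $y>0$ and $\delta=|F_\mu(\ii y)/(\ii y)-1|\leq1/4$, then $P_\tau(\ii y)\leq80\,\delta$.
\end{lemma}

\begin{proof}
Write $F_\mu(z)=z+c+\psi_\sigma(z)$. By (\ref{cs}), $c+\psi_\sigma$ is $\frac12$-Lipschitz on the open set $B=\{z\in\C\setminus\R\,;\,P_\sigma(z)<1/2\}$. By Kirszbraun's theorem, it has a $\frac12$-Lipschitz extension $e:\C\to\C$. Replacing $e(z)$ by $\frac12(e(z)+\overline{e(\overline z)})$, we can suppose $e$ symmetric. Then $\Phi(z)=z+e(z)$ is a symmetric homeomorphism of $\C$, equal to $F_\mu$ on $B$, with
\[\tfrac12|z-z'|\leq|\Phi(z)-\Phi(z')|\leq\tfrac32|z-z'|.\]
By symmetry it maps $\R$ onto $\R$. Since $\Phi(\ii y)\in\C^+$ for large $y$, it maps $\C^+$ onto $\C^+$. Let $\tau$ be $5$ times the image of $\sigma$ under $\Phi$. It is Poisson-finite, and $P_\tau(\Phi(z))\geq\frac{20}9P_\sigma(z)\geq2P_\sigma(z)$.

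Let $w=\Phi(z)\in\C^+$ satisfy $P_\tau(w)<1$. Then $z\in B$ and $|F_\mu'(z)-1|\leq P_\sigma(z)<1/2$. So $\phi=\Phi^{-1}-\mathrm{id}$ is analytic near $w$, and
\[|\phi'(w)|=\frac{|F_\mu'(z)-1|}{|F_\mu'(z)|}\leq2P_\sigma(z)\leq P_\tau(w),\]
\[|\Im\phi(w)|=P_\sigma(z)\,\Im z\leq P_\tau(w)\,\Im w.\]
For large $y$, the point $\ii y+\phi_\mu(\ii y)$ lies in $B$, and $\Phi$ maps it to $\ii y$. Thus $\phi$ continues $\phi_\mu$.

Finally, if $\delta\leq1/4$, then $P_\sigma(\ii y)\leq\delta$ by (\ref{cs}), so $\ii y\in B$. For $t\in\R$, we get $|\ii y-\Phi(t)|\geq\frac12|\ii y-t|-\frac y4\geq\frac14|\ii y-t|$. Hence $P_\tau(\ii y)\leq80P_\sigma(\ii y)\leq80\,\delta$.
\end{proof}

The following is a variant of a lemma attributed to Beurling (see \cite{K}). We prove it by the method of the classical area theorem.

\begin{lemma}\label{area}
For every Poisson-finite measure $\tau$, there is an admissible $g$ such that $P_\tau\leq1/4$ on $\Omega_g$ and $P_\tau(z)\to0$ when $z\to\infty$ in $\Omega_g$.
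\end{lemma}

\begin{proof}
We first show that, for a compactly supported measure $\sigma$ of mass $m<\infty$ and for $s>0$,
\begin{equation}\label{weak}
\mathrm{area}\,\{z\in\C^+;P_\sigma(z)>s\}\leq\pi m/s.
\end{equation}
By weak approximation and Fatou's lemma, we can suppose that $\sigma$ has finite support. By Sard's theorem and monotone convergence, we can suppose that $s$ is a regular value of $P_\sigma$ outside this support. Dividing $\sigma$ by $s$, we take $s=1$. The set $K=\{z\in\C\,;\,P_\sigma(z)\geq1\}$ is compact, with smooth boundary, and has the atoms in its interior. Let $G(z)=\int\frac{\D\sigma(t)}{z-t}=U+\ii V$. On $\partial K$ we have $V=-y$. The residue formula, and Green's formula inside and outside $K$, give
\begin{align*}
2\pi m=\Im\oint_{\partial K}G\,\D z&=-\oint_{\partial K}y\,\D x-\oint_{\partial K}U\,\D V\\
&=\mathrm{area}(K)+\iint_{\C\setminus K}|G'|^2\,\D x\,\D y.
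\end{align*}
As $K$ is symmetric, (\ref{weak}) follows.

Next, for $\tau$ Poisson-finite and $s>0$, the set $Z_s=\{z\in\C^+;P_\tau(z)\geq s\}$ satisfies
\begin{equation}\label{thin}
\iint_{Z_s}\frac{\D x\,\D y}{1+x^2}<\infty.
\end{equation}
Indeed, $y-|x|$ is bounded above on $Z_s$, so only large $|x|$ matter. Let $J_k=\{t\,;\,2^{k-1}\leq|t|\leq2^{k+2}\}$. For $2^k\leq|x|<2^{k+1}$, the contribution of $\R\setminus J_k$ to $P_\tau(z)$ is at most $4\int\max(4^k,t^2)^{-1}\D\tau(t)$, which is less than $s/2$ for large $k$. By (\ref{weak}), the corresponding part of $Z_s$ then has area at most $2\pi\tau(J_k)/s$. Since $\sum_{k\geq0}4^{-k}\tau(J_k)<\infty$, (\ref{thin}) holds.

Now set
\[g(x)=\max\Big(2,\ \sup\{y'-|x-x'|\,;\,x'+\ii y'\in Z_{1/4}\}\Big).\]
This function is finite and $1$-Lipschitz. We have $P_\tau(z)<1/4$ for $y>g(x)$, so $P_\tau\leq1/4$ on $\Omega_g$. If $2<y<g(x)$, there is $z'\in Z_{1/4}$ with $y<y'-|x-x'|$. Then $|z-z'|\leq2y'$, so $|z-t|\leq3|z'-t|$ for all real $t$, and $z\in Z_{1/36}$. By (\ref{thin}), $g$ is admissible.

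To obtain the decay as well, apply this construction to $q\tau$ instead of $\tau$, where $q\geq1$ is a function tending to infinity at $\pm\infty$ and such that $q\tau$ is Poisson-finite. On $\Omega_g$ we then have, for every $R$,
\[P_\tau(z)\leq\int_{|t|\leq R}\frac{\D\tau(t)}{|z-t|^2}+\frac1{4\inf_{|t|>R}q(t)}.\]
Let $z$, then $R$, tend to infinity.
\end{proof}

It remains to prove Theorem \ref{pert}. We use Theorem 2 of \cite{MNH}, the main step in the proof of the Beurling--Malliavin multiplier theorem given there.
\begin{itemize}
\item[(BM)] Let $u_0>0$ be a Lipschitz function on $\R$, integrable for $\frac{\D t}{1+t^2}$, and let $\varepsilon>0$. There is a function $u\geq u_0$, integrable for $\frac{\D t}{1+t^2}$, whose Hilbert transform $\tilde u(x)=\frac1\pi\,\mathrm{p.v.}\!\int\big(\frac1{x-t}+\frac t{1+t^2}\big)u(t)\,\D t$ is $\varepsilon$-Lipschitz.
\end{itemize}

\begin{proof}
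(i) Apply (BM) to $u_0=16g$ and $\varepsilon=1/4$. Let $\psi=\psi_\tau$ with $\D\tau=\frac1\pi u(t)\D t$, and let $\rho$ be the freely infinitely divisible law with $\phi_\rho=-\psi$. The function $\psi$ has boundary values $-\tilde u+\ii u$ almost everywhere. For $r>0$, transfer $\psi(z+r)-\psi(z)$ to the unit disk. As a difference of two functions with positive imaginary part, it belongs to the Hardy space $H^p$ for $p<1$. Its boundary values are integrable, so by Smirnov's theorem it belongs to $H^1$ and is their Poisson integral. Its real part is therefore bounded by $r/4$. Thus $|\Re\psi'|\leq1/4$ on $\C^+$, and by integration along a segment,
\begin{equation}\label{expand}
|(z-\psi(z))-(w-\psi(w))|\geq\tfrac34|z-w|\qquad(z,w\in\C^+).
\end{equation}
If $y=g(x)$ and $|t-x|\leq y/2$, then $u(t)\geq8y$ and $|z-t|^2\leq\frac54y^2$. Hence
\begin{equation}\label{bord}
\Im\psi(z)\geq\frac{32}{5\pi}\,y>2y\qquad(z\in\partial\Omega_g).
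\end{equation}

Let $f\in\mathcal A_g$ with $\|f\|_g\leq1/4$, and set $H(z)=z-\psi(z)+f(z)$. With each of its points $z$, $\Omega_g$ contains the cone $z+\{\zeta\,;\,\Im\zeta\geq|\Re\zeta|\}$. So two points $z,w$ of $\Omega_g$ are joined in $\Omega_g$ by one segment or by two perpendicular segments, of total length at most $\sqrt2|z-w|$. Together with (\ref{expand}), this gives
\[|H(z)-H(w)|\geq\frac{3-\sqrt2}4\,|z-w|\qquad(z,w\in\Omega_g).\]
So $H$ is one-to-one on $\Omega_g$, and $H(\Omega_g)$ is closed. By (\ref{bord}), $\Im H<0$ on $\partial\Omega_g$, so $H(\Omega_g)\cap\C^+$ is open. It is not empty, since $H(\ii y)\sim\ii y$. Hence it equals $\C^+$. The restriction of $H^{-1}$ to $\C^+$ satisfies (\ref{crit}) for the function $\phi_\rho+f$.

\medskip\noindent
(ii) Index the sequence by $k\geq1$, set $\mu_0=\mu$, and let $\tau_k$ be associated with $\mu_k$ by Lemma \ref{ext}. By tightness,
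\[\Big|\frac{\ii y}{F_{\mu_k}(\ii y)}-1\Big|\leq\int\frac{|t|}{|\ii y-t|}\D\mu_k(t)\longrightarrow0\qquad(y\to\infty)\]
uniformly in $k$. Hence $\sup_kP_{\tau_k}(\ii y)\to0$. For $n\in\mathbb Z$, set $m_k(n)=\tau_k([n,n+1))/(1+n^2)$. Since $t^2\leq2(1+n^2)$ on $[n,n+1)$,
\[\sum_nm_k(n)\leq(2+y^2)P_{\tau_k}(\ii y),\qquad\sum_{|n|\geq y}m_k(n)\leq3P_{\tau_k}(\ii y).\]
So $(m_k)$ is relatively compact in $\ell^1(\mathbb Z)$. Keeping the index $0$, we pass to a subsequence with $\sum_k\|m_{k+1}-m_k\|_1<\infty$. Then $m(n)=\sup_km_k(n)$ is summable, and
\[\tau=4\sum_n(1+n^2)\,m(n)\,\delta_n\]
is Poisson-finite. For $y\geq1$ and $t\in[n,n+1)$ we have $|z-n|\leq2|z-t|$. Hence $P_{\tau_k}(z)\leq P_\tau(z)$ for all $k$ when $y\geq1$.

Let $g$ be associated with $\tau$ by Lemma \ref{area}. The open set $W=\{z\,;\,y>1,\ P_\tau(z)<1\}$ contains $\Omega_g$. It is connected, because it is stable under upward translations and contains some $\Gamma_\beta$. By Lemma \ref{ext}, all the $\phi_{\mu_k}$ extend to $W$, and $\|\phi_{\mu_k}\|_g\leq1/4$. The functions $f_k=\phi_{\mu_k}-\phi_\mu$ satisfy
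\[\max(|f_k'(z)|,|\Im f_k(z)|/y)\leq2P_\tau(z)\qquad(z\in W).\]
They tend to $0$ on some $\Gamma_\beta$, hence locally uniformly on $W$ by Vitali's theorem. As $P_\tau$ tends to $0$ at infinity in $\Omega_g$, we conclude that $\|f_k\|_g\to0$.
\end{proof}

The proof also shows that the factors of a free Poisson law, numerous as they are, characterize it up to the maps $T_{a,b}$ and translations. Suppose that the ordered set of factors of a law $\rho$, taken up to translation, is isomorphic to that of $\pi_{1,1}$. By Lemma \ref{chain}, applied to all subintervals, $\rho$ is freely infinitely divisible, and $\phi_\rho=c-\psi_\tau$ for a non-zero measure $\tau$ whose minorants form a chain. So $\rho$ is a translate of some $\pi_{v,x}$ with $v>0$. The converse is given by the maps $T_{a,b}$. The non-degenerate affine images of the semi-circle and free Poisson laws are therefore exactly the laws with this ordered set of factors.

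\end{document}
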